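# A Square-Root Law for Learning a Loopy Power Grid from Ambient Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning a loopy grid from ambient phase angles, under disturbances of unknown colour, have required meters at most buses. This paper shows that on the order of $\sqrt N$ meters can determine a well-meshed grid of $N$ buses, including its hidden buses, lines, inertias and dampings. Only second-order statistics are used, and the grid parameters and disturbance spectra are assumed generic. The true grid is distinguished from every other grid with at most $N$ buses, whatever its topology and spectra. For a class of graphs that includes the complete graph, $m$ meters suffice when $N\le(m-1)^2$ and fail, on any finite set of frequencies, when $N\ge m^2$. This locates the threshold to within one meter. For sparse grids we give a max-flow criterion. It shows that a honeycomb or square mesh with arbitrary additional lines is determined by meters on its boundary.

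## 1. INTRODUCTION

Small fluctuations of load and generation keep a power grid in motion, and phasor measurement units record that motion. Talukdar, Deka, Lundstrom, Chertkov and Salapaka [1] showed that such records reveal the topology of a loopy grid. Their method needs no probing and no model parameters. It also leaves the spectrum of each disturbance unknown, asking only that different buses be uncorrelated.

One motivation in [1] is an operator who must infer parts of the grid outside its own jurisdiction. The method, however, needs the phase angle at every bus. We ask how many meters are needed when the spectra are unknown.

The unknown spectra make this question difficult. At each frequency, $m$ meters supply $m^2$ real numbers, while the disturbances introduce $N$ new unknowns. More frequencies can therefore help only if the disturbances cannot account for all of the data. We prove that the resulting bound $m\approx\sqrt N$ is attained.

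### 1.1 Prior Work

With all nodes observed, the Wiener filter gives the moral graph [2], and its phase removes the spurious edges [1, 3]. Extensions to latent nodes cover radial networks whose hidden nodes are at least four hops apart [4]. They also cover general networks with few, well-separated hidden nodes, through a sparse plus low-rank decomposition [5]. Other passive results recover the interactions among observed nodes [6, 7], or allow at most as many hidden nodes as observed ones [8, 9].

With known inputs, networks can be identified from a zero forcing set [10], and resistor lattices from their boundary [11]. The solutions supported on a half-plane in Section 5 are borrowed from the latter theory. In the continuum, a recent uniqueness theorem for passive imaging uses two measurement surfaces and a condition on exterior sources [12].

The closest mathematical ideas come from blind source separation. Second-order statistics can identify an instantaneous mixture with quadratically more sources than sensors [13]. Both the device of finding rank-one matrices in a subspace and the count $(m-1)^2$ for unstructured generic mixtures are known; see [14, 15].

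Those results do not apply directly to a grid. Its mixing matrix changes with frequency, so each mixing matrix is seen through only one covariance. Its columns are tied together by a symmetric, possibly sparse, network. Finally, each column can at best be found up to an unknown filter, and the network must still be extracted.

### 1.2 Contribution

We define a property of the meter set, called **separation**, and prove that it makes the whole grid identifiable (Theorem 4.2). We then establish it in two settings.

- **Sharp threshold (Theorem 5.2).** For complete graphs with $N\ge25$, the least sufficient number of meters is $\lfloor\sqrt N\rfloor+1$ or $\lceil\sqrt N\rceil+1$. The same bounds hold for graphs that are arbitrary outside $O(\sqrt N)$ hub buses.
- **Sparse meshes (Theorem 5.3 and Corollary 5.4).** A condition on vertex-disjoint paths implies separation. For example, $\sqrt{6N}$ meters determine a hexagonal patch of honeycomb, a planar graph of maximum degree three.

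In both settings the metered fraction tends to zero, and most hidden buses may be adjacent to other hidden buses. We know of no earlier guarantee of this kind for the disturbance model of [1]. The results concern exact spectra, and no sample complexity is claimed.

Section 2 states the model. Section 3 isolates the contribution of each bus, and Section 4 rebuilds the grid from these contributions. Section 5 counts the meters, and Section 6 concludes.

## 2. MATHEMATICAL FORMULATION

### 2.1 Swing Equations with Hidden Buses

A *grid* is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ buses, with inertias $M_j>0$, dampings $D_j>0$ and line susceptances $b_{ij}>0$. Let $M,D$ be the corresponding diagonal matrices and $L$ the weighted Laplacian. The discrete-time swing equations of [1], with sampling period $t_s$, are

$$A(s)\Theta=P,\qquad A(s)=Ms^2+Ds+L,\qquad s=(z-1)/t_s. \tag{1}$$

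We assume $t_sL\prec D$ and $t_sD\prec2M$, which holds for small $t_s$. The Jury test applied to the quadratics $w^*A(s)w$ then shows that the only zero of $\det A$ in $|z|\ge1$ is $z=1$. It also shows that proper principal submatrices of $A$ are invertible throughout $|z|\ge1$.

Meters are placed at a set $O$ of $m\ge2$ buses, and $H=\mathcal V\setminus O$ is hidden. Put $G=A^{-1}$ and $\delta=\det A$, and let $g_j=G_{O,j}$. The vector $a_j=\delta g_j$ is a polynomial of degree at most $2N-2$.

The degree of a rational function means its order of growth as $s\to\infty$. Expanding $A^{-1}$ about the diagonal of $A$ gives

$$\deg G_{ij}=-2-2\operatorname{dist}(i,j), \tag{2}$$

because all shortest paths contribute with the same sign.

### 2.2 Coloured Ambient Disturbance

**Disturbance Model:** As in [1], the disturbances are zero mean, wide sense stationary and mutually uncorrelated. Their spectral densities $\phi_j\ge0$ are unknown. The data are the matrices

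$$\Phi(\omega)=\sum_{j\in\mathcal V}\phi_j(\omega)\,g_jg_j^*,\qquad z=e^{\mathrm i\omega}, \tag{3}$$

for $\omega$ in a set $\Omega\subset(0,\pi)$. Up to the factor $|z-1|^2$, this is the spectral density of the increments of the metered angles. We call $g_jg_j^*$ the **footprint** of bus $j$.

DEFINITION 1. *A* competitor *is a grid with at most $N$ buses and the same $m$ labelled meters that produces the same data for some choice of spectra. The true grid is* determined *if every competitor equals it, up to renaming hidden buses and multiplying $(M,D,L)$ by a positive constant.*

Both conventions are forced. A common factor can be absorbed into the spectra. A hidden bus can be split into two identical halves without changing the data, so larger grids cannot be excluded. A determined grid is the unique smallest explanation of the data, so $N$ need not be known.

DEFINITION 2. *The spectra are* rich *on $\Omega$ if the only complex polynomials $r_j$ of degree less than $4N^2$ with $\sum_jr_j(e^{\mathrm i\omega})\phi_j(\omega)=0$ on $\Omega$ are $r_1=\dots=r_N=0$.*

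Richness is a generic condition. If $\Omega$ has $4N^3$ points, it is the nonvanishing of a determinant in the values $\phi_j(\omega)$. This determinant is nonzero when the $\phi_j$ are indicators of disjoint blocks of $4N^2$ points, so almost all values are rich. Enlarging $\Omega$ preserves richness.

Power laws $\phi_j=c_j|\sin(\omega/2)|^{-\alpha_j}$, with $c_j>0$ and distinct $\alpha_j\in[0,1)$, are rich on every interval. Indeed, a relation would extend analytically to $(0,\pi)$, and its nonzero terms would have distinct orders as $\omega\to0$. Nothing is assumed about the spectra of competitors.

## 3. FOOTPRINT BASED RECONSTRUCTION

A family of pairs $(g_j,h_j)\in\mathbb C^m\times\mathbb C^m$ is *separating* if

$$\operatorname{rank}\sum_jc_jg_jh_j^T\ge2\quad\text{whenever $c$ has at least two nonzero entries.} \tag{4}$$

Equivalently, the matrices $g_jh_j^T$ are linearly independent, and their multiples are the only rank-one matrices in their span. We also call these matrices footprints.

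Let $X,Y$ be complex diagonal matrices, and let $B$ be a complex symmetric matrix supported on $\mathcal E$. The *network family* of $(X,Y,B)$ is

$$g_j=[(X-B)^{-1}]_{O,j},\qquad h_j=[(Y-B)^{-1}]_{O,j}.$$

"Generic" will mean outside the zero set of a nonzero polynomial.

DEFINITION 3. *The meter set $O$ is* separating *for $\mathcal G$ if the generic network family is separating. It is* saturated *if the footprints of some network family, and hence of the generic one, span $\mathbb C^{m\times m}$.*

Fix $\omega\in(0,\pi)$ and write $A(s)=X-B$ and $A(\bar s)=Y-B$, so that $h_j=\bar g_j$. Since $s^2\bar s\ne s\bar s^2$, the map $(M,D,b)\mapsto(X,Y,B)$ extends to an invertible complex linear map. A generic property of network families therefore holds at this $\omega$ for almost every grid. For such a grid it holds at all but finitely many frequencies, because the defining polynomial becomes a nonzero Laurent polynomial in $z$.

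THEOREM 3.1. *Let $O$ be separating. For almost every grid on $\mathcal G$ and all rich spectra, every competitor has exactly $N$ buses. They can be indexed by $\mathcal V$ so that $g'_j=r_jg_j$, where the $r_j$ are nonzero rational functions.*

**Proof.** Primes denote quantities of the competitor. Regard $a_j$ as a polynomial in $z$, and set

$$P_j(z)=z^{2N-2}a_j(z)a_j(1/z)^T.$$

Define $P'_k$ by the same formula. All these matrices are polynomials of degree at most $4N-4$.

Let $W$ be the exterior product, in $\bigwedge(\mathbb C^{m\times m})$, of a maximal subset of the $P'_k$ that is independent over $\mathbb C(z)$. Then $W\not\equiv0$, and $W\wedge P'_k\equiv0$ for every $k$. Equality of the data puts $\sum_j\phi_jP_j$ in the span of the $P'_k$ at each $\omega\in\Omega$. Hence

$$\sum_j\phi_j\,(W\wedge P_j)=0\quad\text{on }\Omega.$$

Each coordinate of $W\wedge P_j$ has degree at most $(N+1)(4N-4)<4N^2$. Richness gives $W\wedge P_j\equiv0$ for all $j$.

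At all but finitely many $\omega\in(0,\pi)$, we have $W\neq0$ and the true family is separating. At such a frequency, the $N$ independent matrices $P_j$ lie in the span of at most $N$ matrices $P'_k$. So there are exactly $N$ of the latter, and they form a basis of the same space. They have rank one, so they are multiples of the $P_j$ in some order. One order occurs at infinitely many frequencies, and for that order $g'_j$ and $g_j$ are parallel identically. ∎

Saturation has the opposite effect. A *nearby grid* has the same buses and sufficiently close matrices $M,D,L$. In particular, it may have additional lines.

PROPOSITION 3.2. *Let $O$ be saturated and $\Omega$ finite. For almost every grid and all positive spectra, every nearby grid is a competitor.*

**Proof.** For almost every grid, the map $J:\phi\mapsto\sum_j\phi_jg_jg_j^*$ takes $\mathbb R^N$ onto the Hermitian matrices at each $\omega\in\Omega$. The map $J'$ of a nearby grid is also onto. Put $\phi'=\phi+J'^\dagger(J-J')\phi$, where $\dagger$ is the pseudoinverse. Then $J'\phi'=J\phi$, and $\phi'>0$ when $J'$ is close to $J$. ∎

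## 4. UNFOLDING STEP

Theorem 3.1 leaves an unknown filter $r_j$ at every bus. We remove these filters using the symmetry of $A$ and the decay law (2). The following lemma is proved in Appendix A.

LEMMA 4.1. *If $O$ is separating, almost every grid has these properties.*

1. *The $2N$ roots of $\delta$ are simple, and at each root the null vector of $A$ has no zero entry.*
2. *For each $j$, the entries of $a_j$ have no common root.*

THEOREM 4.2. *If $O$ is separating for $\mathcal G$, then almost every grid on $\mathcal G$ is determined, for every $\Omega$ and all spectra that are rich on $\Omega$.*

**Proof.** Index a competitor as in Theorem 3.1, and let $\sigma(o)$ be its bus carrying meter $o$. Thus $G'_{\sigma(o),j}=r_jG_{oj}$.

*The poles agree.* We have $a'_j=q_ja_j$ with $q_j=r_j\delta'/\delta$. By Lemma 4.1(2), $q_j$ is a polynomial. At a root $\lambda$ of $\delta$, the matrix $\operatorname{adj}A(\lambda)$ has rank one, so all the vectors $a'_j(\lambda)$ lie on one line. These vectors are the columns of $m\ge2$ rows of $\operatorname{adj}A'(\lambda)$, so $\delta'(\lambda)=0$. There are $2N$ such roots and $\deg\delta'=2N$. Hence $\delta'/\delta$ is constant, and each $r_j$ is a polynomial.

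*The meters agree.* For $o\in O$, the entry $G'_{\sigma(o),o}=r_oG_{oo}$ has degree at least $-2$. By (2), $\sigma(o)=o$ and $r_o$ is constant. Since $G'_{OO}$ is symmetric and $G_{OO}$ has no zero entry, these constants are equal. They are positive because inertias are positive. Rescale the competitor so that $r_o=1$.

*The residues agree up to the filters.* At each root $\lambda$, the residues of $G$ and $G'$ are symmetric of rank one. Their $(o,o)$ entries coincide, and are nonzero by Lemma 4.1(1). Such a matrix is determined by its row $o$, so

$$\operatorname{Res}_\lambda G'_{ij}=r_i(\lambda)r_j(\lambda)\operatorname{Res}_\lambda G_{ij}.$$

It follows that

$$G'_{ij}-r_ir_jG_{ij}\ \text{ is a polynomial for all }i,j. \tag{5}$$

*The filters are constant.* We use induction on the distance $d\ge1$ from $j$ to $O$. Let $i_0,\dots,i_d=j$ be a shortest path starting in $O$. By induction, $r_{i_t}$ is a nonzero constant for $t<d$. Put

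$$n_t=\deg(r_jG_{i_tj})=\deg r_j-2-2(d-t).$$

For $t<d$ we have $G'_{i_tj}=O(s^{-4})$. By (5), the expansion of $r_jG_{i_tj}$ at infinity therefore has no term in $s^{-1}$, $s^{-2}$ or $s^{-3}$. In particular, $n_t\notin\{-1,-2,-3\}$.

Now $n_0=\deg G'_{i_0j}\le-4$ and $n_{t+1}=n_t+2$. Steps of two cannot cross the three excluded values, so $n_{d-1}\le-4$. This says that $\deg r_j=0$.

*The constants equal one.* Let $R=\operatorname{diag}(r_j)$. Both terms in (5) now vanish at infinity, so $G'=RGR$ and $A'=R^{-1}AR^{-1}$. From $L'\mathbf 1=0$ we get $LR^{-1}\mathbf 1=0$. Connectedness and $r_o=1$ give $R=I$. ∎

### 4.1 Learning Algorithm

Algorithm 1 carries out the reconstruction from exact spectra. Only the search for rank-one matrices in Step 2 requires solving nonlinear equations. If $N$ is unknown, it is the smallest value for which the output is a grid that fits the data.

---

**Algorithm 1** Grid Learning from Footprints

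**Input:** $\Phi(\omega)$ for $\omega\in\Omega$, number of buses $N$
**Output:** $A(s)$, up to a constant factor

1. Find all polynomial matrices $Q(z)$ of degree at most $N(4N-4)$ with $\operatorname{tr}(Q\Phi)=0$ on $\Omega$. Let $\mathcal S\subset\mathbb C(z)^{m\times m}$ be the common kernel of the functionals $\operatorname{tr}(Q\,\cdot)$.
2. Find the $N$ lines of rank-one matrices in $\mathcal S$. For each, take a polynomial vector $\tilde a_j$ with coprime entries that spans its column space.
3. Assign meter $o$ to the index $j$ for which $(\tilde a_j)_o$ has degree $2N-2$.
4. For each $k$, find a nonzero vector $x(s)$, at most quadratic in entry $k$ and constant elsewhere, such that $\sum_j\tilde a_jx_j$ vanishes on $O\setminus\{k\}$. Make it column $k$ of $\tilde A$.
5. Find left and right null vectors $u,v$ of $\tilde A$ at $s=0$. Return $\operatorname{diag}(u)\,\tilde A\operatorname{diag}(v)$.

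---

We check the algorithm under the hypotheses of Theorem 4.2. By richness, each $Q$ in Step 1 annihilates every $P_j$. By Cramer's rule, the annihilators of the stated degree span all annihilators. Hence $\mathcal S$ is the span of the $P_j$. Separation and Lemma 4.1(2) give $\tilde a_j=\kappa_ja_j$ with constants $\kappa_j\neq0$, and Step 3 follows from (2).

In Step 4, let $w=G\operatorname{diag}(\kappa)x$. A nonzero residue of $w$ would be a null vector with a zero entry, so $w$ is a polynomial. The highest-order term of $Aw$ then shows that $w$ is a constant multiple $\nu_ke_k$ of the $k$-th unit vector. Conversely, every such $w$ gives a solution. Thus $\tilde A=\operatorname{diag}(\kappa)^{-1}A\operatorname{diag}(\nu)$, and Step 5 removes both diagonal factors.

## 5. RESULTS

It remains to find separating meter sets. For a family of pairs, let

$$\mathcal T_i=\{g_iy^T+xh_i^T:x,y\in\mathbb C^m\}.$$

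A separating family is *strongly separating* if, for every $i$, the footprints with $j\ne i$ are independent modulo $\mathcal T_i$. Call two families *equivalent* if they differ by rescaling individual vectors, by one invertible map applied to all $g_j$, and by another applied to all $h_j$. Equivalence preserves both properties.

LEMMA 5.1. *If a strongly separating family is a limit of families equivalent to network families, then $O$ is separating.*

**Proof.** We first show that all families near a strongly separating one are separating. Otherwise, take a sequence of families converging to it, with unit vectors $c$ that violate (4). A subsequence of these vectors converges to a multiple of some $e_i$. Rescale so that $c=e_i+\eta d$, with $d_i=0$, $\|d\|=1$ and $0\ne\eta\to0$.

Use convergent changes of coordinates to make $g_i=h_i=e_1$. The matrix $\sum_jc_jg_jh_j^T$ has rank one and equals $e_1e_1^T+O(\eta)$. Its lower right $(m-1)\times(m-1)$ block is therefore $O(\eta^2)$. Dividing by $\eta$ and passing to a limit of $d$ gives $\sum_jd_jg_jh_j^T\in\mathcal T_i$, a contradiction.

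The set of $(X,Y,B)$ with a separating network family thus has nonempty interior. It is constructible by Chevalley's theorem, so it contains a nonempty Zariski open set. ∎

THEOREM 5.2 (Square-root law). *Let $m\ge5$. Suppose $\mathcal G$ has a set of $3m$ buses, containing $O$, each adjacent to every other bus. The remaining lines are arbitrary.*

*(a) If $N\le(m-1)^2$, almost every grid on $\mathcal G$ is determined for all rich spectra.*

*(b) If $N\ge m^2$ and $\Omega$ is any finite set, then for almost every grid and all positive spectra, every nearby grid is a competitor.*

*(c) If $N\ge(m+1)^2$, a nonempty open set of grids on $\mathcal G$ has the following property. For all positive continuous spectra on $[0,\pi]$, every nearby grid reproduces the data at all frequencies, again with positive continuous spectra.*

The proof is in Appendices B and C. For Gaussian disturbances, (c) means that the increments of the metered angles have identical laws, so no length of record can distinguish the grids.

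Some condition on the colours is necessary in (a). With white disturbances, $\Phi$ is rational, and generically its poles and principal parts are described by $O(Nm)$ numbers. The complete graph has $N(N-1)/2$ susceptances, so it would then need on the order of $N$ meters.

We now turn to sparse grids. Fix a spanning subgraph $\mathcal G_0$ of $\mathcal G$. Let $\rho(S)$ be the largest number of vertex-disjoint paths from $S$ to $O$ in $\mathcal G_0$, allowing paths of length zero. Call $S$ *free* if $\rho(S)=|S|$. Call it *closed* if $\rho(S\cup\{v\})>\rho(S)$ for every $v\notin S$. Both properties can be checked by max-flow computations.

THEOREM 5.3. *Suppose $\mathcal V$ is partitioned into free layers $V_1,\dots,V_t$, and all the unions $V_{\le k}$ and $V_{\ge k}$ are closed. Then $O$ is separating for $\mathcal G$. Hence almost every grid on $\mathcal G$ is determined for all rich spectra.*

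**Proof.** Take generic $(X,Y,B)$ with $B$ supported on $\mathcal G_0$. By Lemma 5.1, it suffices to show that this family is strongly separating. Let

$$\mathcal F_X=\{(u^Tg_j)_j:u\in\mathbb C^m\}=\{f:((X-B)f)_H=0\},$$

and define $\mathcal F_Y$ likewise.

The restriction of either space to $S$ has dimension $\rho(S)$. This is a case of trek separation [16], and we recall the argument. By Menger's theorem, some set $Z$ of size $\rho(S)$ meets all paths from $S$ to $O$. Let $U$ be the union of the components of $\mathcal G_0-Z$ that meet $S$. Then $U\subset H$. An $f\in\mathcal F_X$ vanishing on $Z$ satisfies $(X-B)_{UU}f_U=0$, so it vanishes on $S$. This gives the upper bound. The lower bound follows by specializing $B$ to $\rho(S)$ disjoint paths.

Consequently, elements of either space can take arbitrary values on a layer. They can also vanish on a closed set while being nonzero at any chosen bus outside it.

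Given $c$ with support $S$, define $\beta(f,f')=\sum_jc_jf_jf'_j$ on $\mathcal F_X\times\mathcal F_Y$. Its rank is that of $\sum_jc_jg_jh_j^T$.

*Separation.* Let $|S|\ge2$. If $S$ lies in one layer, $\beta$ has rank $|S|$. Otherwise, let $V_l$ and $V_k$ be the first and last layers meeting $S$. Choose $f$ vanishing on $V_{<k}$ but not on all of $S\cap V_k$. Since $V_k$ is free, $\beta(f,\cdot)\neq0$. Likewise, choose $f'$ vanishing on $V_{>l}$ with $\beta(\cdot,f')\ne0$. Their supports are disjoint, so $\beta(f,f')=0$. This is impossible for a form of rank at most one.

*Strong separation.* Let $S\neq\emptyset$ and $i\notin S$. It suffices to find $f,f'$ with $f_i=f'_i=0$ and $\beta(f,f')\ne0$. Freeness provides them if $S\cup\{i\}$ lies in one layer.

Otherwise, after reversing the layers if necessary, the last layer $V_k$ meeting $S\cup\{i\}$ does not contain $i$. Pick $v\in S\cap V_k$. Choose $f$ vanishing on $V_{<k}$ with $f_v\neq0$, and choose $f'$ equal to $e_v$ on $V_k$. By adding an element that vanishes on $V_{\ge k}$, arrange that $f'_i=0$. Then $\beta(f,f')=c_vf_v\ne0$. ∎

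Draw the honeycomb on $\mathbb Z^2$, with all horizontal unit edges, and with a vertical edge from $(x,y)$ to $(x,y+1)$ when $x+y$ is even.

COROLLARY 5.4. *Suppose the buses can be placed at distinct points of $\mathbb Z^2$ so that each hidden bus is joined by lines to buses at its three honeycomb neighbours. Any other lines may be present. Then almost every grid on $\mathcal G$ is determined for all rich spectra.*

**Proof.** Let $\mathcal G_0$ consist of the lines that are honeycomb edges. Every lattice point is the lower or the upper end of exactly one vertical edge. Let $V_y$ consist of the buses at ends of vertical edges between rows $y$ and $y+1$.

A *left walk* moves up from lower ends and left from upper ends, and stops at the first meter. A *right walk* moves right instead. These walks stay in $\mathcal G_0$ and terminate. The integer $\ell=\lfloor(x+y)/2\rfloor$ is constant on a left walk. On a right walk from an upper end, $\ell$ increases at the first step and never decreases. Walks of the same kind from distinct upper ends of one layer are disjoint.

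Send the upper ends in $V_y$ along left walks, and the lower ends along their downward mirror images. This shows that $V_y$ is free.

Let $Z$ consist of the meters in $V_{\le y}$ and the hidden upper ends in $V_y$. Every path from $V_{\le y}$ to $O$ meets $Z$, so $\rho(V_{\le y})\le|Z|$. Given $v\notin V_{\le y}$, send $v$ along its left walk. Send each hidden $u\in Z$ left if $\ell(u)<\ell(v)$, and right otherwise. Together with the meters in $Z$, these are $|Z|+1$ disjoint paths. So $V_{\le y}$ is closed. By reflection, $V_{\ge y}$ is closed, and Theorem 5.3 applies. ∎

A regular hexagonal patch has $N=6k^2$ buses, of which $6k=\sqrt{6N}$ have degree two. Metering these suffices. An $n\times n$ square mesh, with any additional lines, is determined by its $4n-4$ boundary buses. The competitors need not be meshes or even planar.

Placement matters at this scale. Suppose the meters of a square mesh lie in distinct, pairwise non-adjacent rows, and likewise for columns. There can be as many as $\lceil n/2\rceil$ such meters. Fix positive $B$ and large $X,Y$. Then let $X_j\to\infty$ off the metered rows and $Y_j\to\infty$ off the metered columns. The footprint of the bus in the row of $o$ and the column of $o'$ tends to a nonzero multiple of $e_oe_{o'}^T$. So $O$ is saturated, and Proposition 3.2 applies.

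## 6. CONCLUSIONS

When ambient disturbances have generic unknown colours, $m$ meters can determine a loopy grid with on the order of $m^2$ buses. For the graphs of Theorem 5.2 the threshold is known to within one meter, and the same order is achieved by planar meshes of degree three.

Three limitations remain. The results are identifiability statements, and conditioning should be expected to worsen with distance from the meters. Separation fails at a hidden bus of degree one or two, so the present criterion requires meters at such buses. Finally, for sparse meshes we prove failure for particular placements, and a lower bound over all placements is open.

# APPENDIX

## A. PROOF OF LEMMA 4.1

Let $\partial T$ be the set of buses outside $T$ that are adjacent to $T$. Every nonempty $T\subset H$ has $|\partial T|\ge2$. Indeed, $\partial T$ is nonempty by connectedness. If $\partial T=\{k\}$, the vectors $g_j$ for $j\in T$ are the columns of $g_kB_{kT}[(X-B)_{TT}]^{-1}$. They are parallel to $g_k$, contradicting (4).

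Treat $(M,D,b)$ as complex parameters, and fix a nonempty $T\subset\mathcal V$. Consider pairs $(\lambda,w)$ with $\lambda\ne0$ and $w$ of support exactly $T$, taken up to scale. They form a variety of dimension $|T|$.

For each such pair, the equations $(A(\lambda)w)_k=0$ for $k\in T\cup\partial T$ are independent linear equations in the parameters. The equation for $k\in T$ is the only one containing $D_k$. The equations for $k\in\partial T$ involve disjoint nonempty sets of susceptances.

Each of the following situations imposes at least $|T|+1$ independent equations.

- $A(\lambda)w=0$ and $T\ne\mathcal V$.
- $A(\lambda)w=0$, $T=\mathcal V$ and $w^T(2\lambda M+D)w=0$. The last equation is independent of the others, since adding $(1,-\lambda)$ to $(M_k,D_k)$ changes it while fixing $A(\lambda)$.
- $T\subset H$, and $A(\lambda)w$ vanishes outside one given bus $j$.

By counting dimensions, each situation occurs only for parameters in a proper subvariety. Its real points have measure zero, and we exclude them.

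At a nonzero root $\lambda$ of $\delta$, every null vector $w$ now has full support. The kernel is therefore a line, and $\operatorname{adj}A(\lambda)=\gamma ww^T$ with $\gamma\ne0$. The derivative of $\delta$ at $\lambda$ is $\gamma w^T(2\lambda M+D)w\ne0$. The same statements hold at $\lambda=0$, where $w=\mathbf 1$. This proves property 1, and shows that $a_j$ is nonzero at every root of $\delta$.

If $a_j(\lambda)=0$ at any other point, then $w=G(\lambda)e_j$ gives the third situation. This proves property 2. ∎

## B. PROOF OF THEOREM 5.2(a) AND (b)

We use the following classical result.

THEOREM B.1 (Generalized trisecant lemma [17, Proposition 2.6]). *Let $\Sigma\subset\mathbb P^r$ be an irreducible complex projective variety of dimension $k$, not contained in a hyperplane. If $n\le r-k$, the span of $n$ generic points of $\Sigma$ meets $\Sigma$ only in those points.*

We also use an elementary fact. Generic points of an irreducible variety that spans a vector space are independent modulo any fixed subspace, as long as the dimension permits.

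**A limit family.** Choose a set $U$ of $m$ hidden hubs, and put $K=O\cup U$. Join $u\in U$ to $O$ with a weight vector $x_u\in\mathbb C^m$. Join $j\notin K$ to $i\in K$ with weight $\epsilon\beta_{ij}$. Set all other weights to zero. Take $(X_u,Y_u)=(1,-1)$ on $U$, take $X_j=Y_j=1$ outside $K$, and take $X,Y$ large on $O$.

For $j\notin K$ we have $g_j=\epsilon\sum_i\beta_{ij}g_i$ and $h_j=\epsilon\sum_i\beta_{ij}h_i$. Divide these pairs by $\epsilon$ and let $\epsilon\to0$. After changing coordinates, the limiting pairs on $K$ are $(e_o,e_o)$ and $(x_u,-x_u)$. If the $x_u$ form a basis, these pairs span $\mathbb C^{2m}$. The remaining $N-2m$ limiting pairs can then be prescribed arbitrarily through $\beta$.

Up to equivalence, we thus obtain as a limit $2m$ generic symmetric footprints $x_ix_i^T$, together with $N-2m$ generic footprints $g_jh_j^T$. If $N\ge m^2$, they span $\mathbb C^{m\times m}$. Spanning is an open condition, so $O$ is saturated, and Proposition 3.2 gives (b).

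Now let $N\le(m-1)^2$. We show that the limit family is strongly separating.

**Separation.** The $N$ footprints are independent. Let $\mathcal S$ be their span and $\mathcal S_0$ the span of the $x_ix_i^T$.

The symmetric rank-one matrices have codimension $m(m-1)/2\ge2m$ among the symmetric matrices. By Theorem B.1, the only rank-one elements of $\mathcal S_0$ are multiples of the $x_ix_i^T$.

For $j\notin K$, put $\Pi_j=\operatorname{span}(g_j,h_j)$. Since $2m+3\le m(m+1)/2$, genericity gives

$$\mathcal S_0\cap\operatorname{Sym}^2\Pi_j=0. \tag{6}$$

Project the rank-one matrices to $\mathbb P(\mathbb C^{m\times m}/\mathcal S_0)$. The closure of the image is irreducible, spans this space, and has codimension at least

$$(m^2-2m-1)-(2m-2)=(m-1)^2-2m\ge N-2m.$$

Let $uw^T\in\mathcal S\setminus\mathcal S_0$. By Theorem B.1, $uw^T-c\,g_jh_j^T\in\mathcal S_0$ for some $j\notin K$ and $c\neq0$. Taking antisymmetric parts gives $u\wedge w=c\,g_j\wedge h_j\ne0$, so $u,w\in\Pi_j$. By (6), $uw^T=c\,g_jh_j^T$.

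**Strong separation.** For $i\in K$, the symmetric matrices in $\mathcal T_i$ form a space of dimension $m$. The other $2m-1$ symmetric footprints are independent modulo $\mathcal T_i$, since $3m-1\le m(m+1)/2$.

For $i\notin K$, a symmetric matrix $g_iy^T+xh_i^T$ satisfies $g_i\wedge y+x\wedge h_i=0$, which forces $x,y\in\Pi_i$. By (6), all $2m$ symmetric footprints are independent modulo $\mathcal T_i$.

In both cases the remaining generic footprints preserve independence, because

$$\dim\mathcal T_i+N-1=2m+N-2\le m^2.$$

Lemma 5.1 and Theorem 4.2 now give (a). ∎

## C. PROOF OF THEOREM 5.2(c)

The argument of Proposition 3.2 needs two changes to cover all frequencies. The matrix $G$ has a pole at $\omega=0$, and imaginary parts vanish at $\omega=0$ and $\omega=\pi$.

Write $G_{O,\mathcal V}=\Lambda^{-1}F$, where

$$\Lambda=A_{OO}-A_{OH}A_{HH}^{-1}A_{HO},\qquad F=[\,I,\ -A_{OH}A_{HH}^{-1}\,].$$

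Both matrices are analytic near $|z|=1$. Let $f_j$ be the columns of $F$.

Any real rational vector $f$ without poles on the circle can be written as $f=x+\mathrm i\,y\sin\omega$, with $x,y$ real and continuous on $[0,\pi]$. Define

$$[f]=xx^T+\sin^2\!\omega\;yy^T+yx^T-xy^T.$$

The symmetric part of $[f]$ is $\operatorname{Re}ff^*$, and its antisymmetric part is $\operatorname{Im}ff^*/\sin\omega$. If $f$ converges uniformly on an annulus around the circle, then $[f]$ converges uniformly on $[0,\pi]$.

Call a grid *full* if the matrices $[f_j]$ span $\mathbb R^{m\times m}$ at every $\omega\in[0,\pi]$. By compactness, fullness passes to nearby grids.

**Full grids are not identifiable.** Consider a full grid and a nearby one. On a thin closed annulus around the circle, $\Lambda^{-1}=G_{OO}$ has only a simple pole at $z=1$, with residue proportional to $\mathbf 1\mathbf 1^T$. At that point $\Lambda'\mathbf 1=0$. Hence $\Gamma=\Lambda'\Lambda^{-1}$ is analytic on the annulus. As the nearby grid approaches the true one, $\Gamma\to I$ on the boundary of the annulus, and therefore throughout it.

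The two grids have the same data if

$$\sum_j\phi'_j[f'_j]=\sum_j\phi_j[\Gamma f_j].$$

Write this as $J'\phi'=\Psi$. The maps $J'(\omega)$ are onto, with continuous and uniformly bounded pseudoinverses. Also $\Psi-J'\phi\to0$ uniformly. So $\phi'=\phi+J'^\dagger(\Psi-J'\phi)$ is a positive continuous solution when the grids are close enough.

**A full grid exists.** Write the hub set as $K=\{o,o',o'':o\in O\}$. Connect $O$ by a tree, and join $o'$ and $o''$ to $o$. Give $o'$ and $o''$ different ratios of damping to inertia.

In this grid on $K$, we have $f_o^0=e_o$ and $f^0_{o'}=b_{oo'}e_o/A_{o'o'}$. The $y$-part of $f^0_{o'}$ is a nonzero multiple of $(2M_{o'}\operatorname{Re}s+D_{o'})e_o$, and similarly for $o''$. These two factors never vanish together. Hence the pairs $(x,y)$ of the vectors $f_i^0$, $i\in K$, span $\mathbb R^{2m}$ at every frequency.

Give each remaining bus $j$ inertia $\epsilon\hat M$, damping $\epsilon\hat D$, and lines of susceptance $\epsilon\beta_{ij}>0$ to $i\in K$. Choose $t_sD_j<2M_j$ at all buses. Take the susceptances on $K$, the $\beta_{ij}$ and $\epsilon$ small enough that $2t_s\sum_ib_{ij}<D_j$ at all buses. The assumptions of Section 2.1 then hold, with $\beta$ ranging over an open box.

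Eliminating the buses outside $K$ changes $A_{KK}$ by $O(\epsilon)$, uniformly near the circle. As $\epsilon\to0$, therefore, $f_i\to f_i^0$ for $i\in K$, and

$$f_j\to\frac{\sum_i\beta_{ij}f_i^0}{\hat Ms^2+\hat Ds+\sum_i\beta_{ij}}\qquad(j\notin K).$$

The denominator only multiplies $[f_j]$ by a positive scalar.

Suppose the limiting matrices fail to span at some $\omega$. Then a real matrix $Q\ne0$ is orthogonal to all of them. Its diagonal is zero, because $[f_o]=e_oe_o^T$. The pairs $(\omega,Q)$, with such $Q$ taken up to scale, form a set of dimension $m^2-m$.

For each pair, $(x,y)\mapsto\langle Q,[f]\rangle$ is a nonzero quadratic form. Indeed, if $x^TQx\equiv0$, then $Q$ is antisymmetric and the form is $2y^TQx$. Orthogonality therefore confines each of the $N-3m$ vectors $(\beta_{ij})_{i\in K}$ to a proper quadric.

These conditions are semialgebraic in $(\cos\omega,Q,\beta)$, and $N-3m\ge m^2-m+1$. So the $\beta$ that fail at some frequency form a set of positive codimension. Choose any other $\beta$ and a sufficiently small $\epsilon$. The resulting grid is full.

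Giving small positive susceptances to the unused lines of $\mathcal G$ preserves fullness. This yields a nonempty open set of full grids on $\mathcal G$. ∎
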